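# Gaussian Normalizations of Counterfactual Models: A Sharp Stability Exponent and the Cost of Estimation on Deep Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalized counterfactual model combines causal kernels, which are estimated, with a latent random process, which is chosen. We study how this choice affects the accuracy of the resulting two-world counterfactuals, for a known Markovian graph and a randomized binary treatment. Consider a radial Gaussian normalization of roughness $\lambda$, which is the inverse bandwidth for a Gaussian kernel. Suppose that the true kernels are at least as dispersed as a standard normal law. We prove that, on any graph, errors $\varepsilon_i$ on the kernels cause a counterfactual error $O(\sum_i\varepsilon_i^s)$ in total variation for every positive $s<s(\lambda)$. The exponent $s(\lambda)$ is explicit, optimal for finite $\lambda$, and positive exactly when $\lambda>\sqrt{2e^\gamma}\approx1.887$, where $\gamma$ is Euler's constant.

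We then consider chains with bounded Lipschitz regression functions and unit Gaussian noise, and estimate the probability that the treatment changes a binary outcome. For finite $\lambda$ above the threshold and depths between $C\log n$ and $n^{o(1)}$, the minimax error from $n$ observations is $n^{-s(\lambda)/3+o(1)}$. Below the threshold, which includes rank preservation, exponentially many observations in the depth are necessary once the Lipschitz bound exceeds an absolute constant.

**Keywords:** Causality, Counterfactual, Normalization, Minimax rate, Deep Gaussian process

## 1 Introduction

A causal graphical model describes how a population responds to each intervention. It does not describe how one individual responds to two of them. De Lara (2025) supplies the missing information through *normalizations*. At each node, the analyst selects a random process with standard normal marginals, and a monotone map transports these marginals to the causal kernel. Only the monotone maps are learned. The counterfactual layer thus needs no estimation step of its own, and one fitted model serves every normalization. That article leaves statistical guarantees to future work.

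We ask how good such guarantees can be. Although the normalization is never estimated, it determines how accurately the kernels must be estimated. Our results are as follows.

1. No normalization is stable under small kernel errors uniformly over all models, even on four nodes (Proposition 3). For kernels with densities, a counterfactual conception outside this framework is stable (Proposition 4).
2. For radial Gaussian normalizations and dispersed kernels, counterfactual laws are Hölder continuous in the kernels, on every graph, with any positive exponent below an explicit number (Theorem 6). For finite roughness, no larger exponent is possible with a constant polynomial in the number of nodes (Corollary 10).
3. On sufficiently deep Gaussian chains with bounded Lipschitz regression functions, this exponent gives the minimax rate for a single probability of causation whenever it lies in $(0,1)$ (Theorems 7 and 8). Below the threshold at which it vanishes, and for a large enough Lipschitz bound, the sample complexity is at least exponential in the depth (Theorem 9).

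### 1.1 Outline of the paper

After a motivating example:

- Section 2 fixes the *notation*;
- Section 3 studies the *stability* of counterfactual laws;
- Section 4 gives the *minimax bounds*;
- Section 5 discusses *related work*.

All proofs are in Appendix A.

### 1.2 Motivating example

Let $V_0$ be a fair coin that assigns a treatment, and let

$$V_1\mid V_0\sim\mathcal N(\theta V_0,1),\qquad V_i\mid V_{i-1}\sim\mathcal N(A\sin V_{i-1},1)\quad(2\le i\le d).$$

The constant $A$ is large and known, so $\theta$ is the only unknown. Both interventional laws can be estimated at rate $n^{-1/2}$, whatever the depth $d$.

Now choose rank preservation at every node. If $\theta=0$, the two worlds coincide and the treatment changes nobody's outcome. If $\theta=16^{-(d-1)}$, the chain amplifies the initial gap, and the treatment changes the sign of $V_d$ for a fixed fraction of individuals. No test separates these cases reliably from $256^{d-1}$ observations (Theorem 9).

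The following intuition explains why other normalizations may behave better. An error of size $\varepsilon$ in a kernel matters most when the two worlds are within about $\varepsilon$ of each other. In a chain with zero regression functions, a smooth Gaussian normalization multiplies a small gap by roughly $\lambda|Z|$ at each node, with $Z\sim\mathcal N(0,1)$. If $\mathbb E\log|\lambda Z|<0$, the worlds approach each other exponentially fast. If $\mathbb E\log|\lambda Z|>0$, they come within $\varepsilon$ with probability about $\varepsilon^s$, where $\mathbb E|\lambda Z|^{-s}=1$. We show that this exponent governs the estimation problem.

## 2 Notation and definitions

We write $\operatorname{TV}(P,P')=\sup_B|P(B)-P'(B)|$. The letter $Z$, with or without indices, denotes a standard normal variable, with density $\varphi$ and distribution function $\Phi$. Random processes are jointly measurable and defined on a standard Borel probability space; De Lara calls their laws *composable*.

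### 2.1 Causal graphical models

A *causal graphical model* (CGM) $\mathcal C$ consists of a directed acyclic graph on $\{0,\dots,d\}$, numbered in topological order, and a probability kernel $K_i(\bullet|v_{\operatorname{pa}(i)})$ at each node. Node $0$ is the treatment: it has no parents and is uniform on $\{0,1\}$. The other nodes are real-valued. We denote by $P^t$ the interventional law under treatment $t$, and by $P=(P^0+P^1)/2$ the observational law.

Given a second CGM $\widehat{\mathcal C}$ on the same graph, the *kernel errors* are

$$\varepsilon_i(x):=\operatorname{TV}\big(K_i(\bullet|x),\widehat K_i(\bullet|x)\big),\qquad \bar\varepsilon_i:=\mathbb E_P\,\varepsilon_i(V_{\operatorname{pa}(i)}).$$

They control the interventional layer linearly. By inequality (4) of the appendix and $P^t\le2P$,

$$\operatorname{TV}(P^t,\widehat P^t)\le2\sum_{i=1}^d\bar\varepsilon_i.\tag{1}$$

### 2.2 Normalizations

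Let $\psi_i(\bullet|x)$ be the non-decreasing transport map from $\mathcal N(0,1)$ to $K_i(\bullet|x)$. A *normalization* is a family of independent processes $(E^{(i)}_x)_x$, $1\le i\le d$, with standard normal marginals, chosen independently of the kernels. It defines two worlds $t\in\{0,1\}$ by

$$V_0^t=t,\qquad V_i^t=\psi_i\big(E^{(i)}_x\,\big|\,x\big)\ \text{ at }x=V^t_{\operatorname{pa}(i)}.$$

We write $Q_{\mathcal C}$ for the law of $(V^0,V^1)$. Setting $Y^t:=\mathbf 1\{V_d^t>0\}$, we use the scalar query

$$J(\mathcal C):=\mathbb P(Y^0\ne Y^1).$$

It equals twice the probability of necessity and sufficiency $\mathbb P(Y^0=0,Y^1=1)$, minus the average treatment effect.

**Definition 1 (Radial Gaussian normalization).** A normalization is *radial Gaussian* if every $E^{(i)}$ is a centered Gaussian process with covariance $\kappa(\|x-x'\|)$, where

$$\kappa(h)=\int_{[0,\infty)}e^{-uh^2/2}\,\mu(\mathrm du)$$

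for a probability measure $\mu$. Its *roughness* is $\lambda:=(\int u\,\mathrm d\mu)^{1/2}\in[0,\infty]$.

By Schoenberg (1938), these are all the continuous radial correlation functions that are valid for any number of parents. Rank preservation ($\kappa\equiv1$) has $\lambda=0$. The Gaussian kernel $e^{-h^2/(2\sigma^2)}$ has $\lambda=1/\sigma$. The exponential kernel $e^{-h/\sigma}$ has $\lambda=\infty$.

Put $v(h):=\sqrt{2(1-\kappa(h))}$ and $w(h):=\sqrt{1-\kappa(h)^2}$. Both functions are continuous and non-decreasing, and both are positive on $(0,\infty)$ if $\lambda>0$. Moreover,

$$w(h)\le v(h)\le\min(\lambda h,\sqrt2)\ \text{ for }h>0,\qquad \lim_{h\downarrow0}w(h)/h=\lambda.\tag{2}$$

**Definition 2 (Stability exponent).** Let $\lambda_c:=e^{-\mathbb E\log|Z|}=\sqrt{2e^\gamma}$. Set $s(\lambda):=0$ for $\lambda\le\lambda_c$ and $s(\infty):=1$. For $\lambda_c<\lambda<\infty$, let $s(\lambda)$ be the unique root in $(0,1)$ of

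$$\mathbb E|\lambda Z|^{-s}=\frac{\Gamma((1-s)/2)}{\sqrt\pi\,(\sqrt2\lambda)^s}=1.$$

The root exists because $s\mapsto\log\mathbb E|\lambda Z|^{-s}$ is strictly convex, vanishes at $0$ with negative slope, and diverges at $1$. This also gives $\mathbb E|\lambda Z|^{-s}<1$ for $0<s<s(\lambda)$. The exponent equals $1/4$, $1/2$ and $3/4$ at $\lambda\approx2.26$, $2.96$ and $4.87$.

## 3 Stability of counterfactual models

### 3.1 Arbitrary normalizations

We first ask whether (1) has any counterpart at the counterfactual layer. Without assumptions on the kernels it has none, and the obstruction is composability itself.

**Proposition 3 (No normalization is uniformly stable).** *Fix any normalization on the chain $0\to1\to2\to3$ and any $\varepsilon\in(0,1/2)$. There are CGMs $\mathcal C,\widehat{\mathcal C}$, whose real-valued kernels have densities, such that $\sup_{i,x}\varepsilon_i(x)\le\varepsilon$ and $|J(\mathcal C)-J(\widehat{\mathcal C})|\ge1-\varepsilon$.*

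Counterfactuals as such need not be unstable. The next statement adapts the classical technique of correlated sampling (see Section 5).

**Proposition 4 (A stable conception outside the framework).** *There is a rule that assigns a compatible Markovian structural causal model to each CGM whose real-valued kernels have densities, such that the resulting two-world laws satisfy*

$$\operatorname{TV}(Q_{\mathcal C},Q_{\widehat{\mathcal C}})\le4\sum_i\bar\varepsilon_i.$$

### 3.2 Gaussian normalizations

Stability can be recovered for Gaussian normalizations when the true kernels are spread out.

**Definition 5 (Dispersed model).** For $\tau>0$, a CGM is *$\tau$-dispersed* if $\psi_i(e'|x)-\psi_i(e|x)\ge\tau(e'-e)$ for all $i\ge1$, all $x$ and all $e\le e'$.

This covers Gaussian kernels with arbitrary means and standard deviations at least $\tau$. It covers Laplace kernels of unit scale with $\tau=\sqrt{2/\pi}$.

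**Theorem 6 (Stability).** *Fix a radial Gaussian normalization of roughness $\lambda$, and let $0<s<s(\tau\lambda)$. There is a constant $c=c(\kappa,\tau,s)$ such that, for every graph, every $\tau$-dispersed $\mathcal C$ and every $\widehat{\mathcal C}$ on that graph,*

$$\operatorname{TV}(Q_{\mathcal C},Q_{\widehat{\mathcal C}})\le c\sum_{i=1}^d\mathbb E_P\big[\varepsilon_i(V_{\operatorname{pa}(i)})^s\big]\le c\sum_{i=1}^d\bar\varepsilon_i^{\,s}.$$

*If only $\lambda>0$ is assumed, the same bounds hold for every $s\in(0,1)$ with $c^d$ in place of $c$.*

The theorem assumes nothing about $\widehat{\mathcal C}$, so it applies to any estimator of the kernels. It also requires no regularity of the kernels in the parent values.

## 4 Minimax estimation

Let $\mathfrak L(d,A)$ be the set of CGMs on the chain $0\to1\to\dots\to d$ with kernels

$$K_i(\bullet|x)=\mathcal N(m_i(x),1),$$

where each $m_i$ is $A$-Lipschitz and bounded by $A$ in absolute value. These models are $1$-dispersed. Fix a radial Gaussian normalization, known to the analyst. The minimax risk from $n$ independent observations of $P$ is

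$$\mathfrak R(n,d):=\inf_{\widehat J}\ \sup_{\mathcal C\in\mathfrak L(d,A)}\mathbb E\,|\widehat J-J(\mathcal C)|.$$

### 4.1 Above the threshold

**Theorem 7 (Upper bound).** *Let $A>0$. There is an estimator $\widehat{\mathcal C}$, not depending on the normalization, that satisfies the following uniformly over $\mathfrak L(d,A)$.*

1. *For every $i$, $\mathbb E\,\bar\varepsilon_i\le c(A)\,n^{-1/3}$.*
2. *If $0<s<s(\lambda)$, then $\mathbb E\operatorname{TV}(Q_{\mathcal C},Q_{\widehat{\mathcal C}})\le c\,d\,n^{-s/3}$.*
3. *If $\lambda>0$ and $0<s<1$, then $\mathbb E\operatorname{TV}(Q_{\mathcal C},Q_{\widehat{\mathcal C}})\le c^d\,n^{-s/3}$.*

*In items 2 and 3, $c=c(\kappa,A,s)$.*

Item 2 loses a factor $s(\lambda)$ in the exponent compared with the interventional layer. The next result shows that no estimator avoids this loss, even for the single number $J$.

**Theorem 8 (Lower bound above the threshold).** *Let $\lambda_c<\lambda<\infty$, $A>0$ and $s>s(\lambda)$. There are positive constants $C=C(\lambda)$, $c=c(\kappa,A,s)$ and $n_0=n_0(\kappa,A,s)$ such that*

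$$\mathfrak R(n,d)\ge c\,n^{-s/3}\qquad\text{for all }n\ge n_0\text{ and }d\ge C\log n.$$

*This holds even if all kernels but one are known.*

Thus, for $\lambda_c<\lambda<\infty$ and $C\log n\le d\le n^{o(1)}$,

$$\mathfrak R(n,d)=n^{-s(\lambda)/3+o(1)}.\tag{3}$$

### 4.2 At and below the threshold

**Theorem 9 (Lower bound at and below the threshold).** *There is an absolute constant $A_0$ such that the following holds for every $A\ge A_0$.*

1. *Let $\lambda\le\lambda_c$. There is $c=c(\kappa,A)>0$ such that $\mathfrak R(n,d)\ge c$ whenever $d\ge1/c$ and*
$$n\le e^{cd}\quad\text{if }\lambda<\lambda_c,\qquad n\le e^{c\sqrt d}\quad\text{if }\lambda=\lambda_c.$$
2. *Let $\lambda=0$ and $d\ge2$. In the model of Section 1.2 with $\theta\in[0,1]$, the minimax risk for $J$ is at least $c(A)>0$ whenever $n\le256^{d-1}$.*

For $0<\lambda<\lambda_c$ and $A\ge A_0$, the sample size needed for a small fixed error is therefore $e^{\Theta(d)}$, by item 3 of Theorem 7. For $\lambda>\lambda_c$ it is polynomial in $d$. With a Gaussian kernel and unit noise, the transition occurs at bandwidth $\sigma=1/\lambda_c\approx0.53$.

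**Corollary 10 (Optimality of the exponent).** *Let $\lambda<\infty$ and $s>s(\lambda)$. There is no polynomial $p$ such that $\operatorname{TV}(Q_{\mathcal C},Q_{\widehat{\mathcal C}})\le p(d)\sum_i\bar\varepsilon_i^{\,s}$ for all $d$, all $1$-dispersed $\mathcal C$ and all $\widehat{\mathcal C}$.*

**Remark 11 (Scope).** The lower bounds of this section concern deep graphs. They do not conflict with the experiments of De Lara (2025), which involve one causal step. For $\lambda>0$ they also rely on the Lipschitz class, in which slopes cannot be estimated. Indeed, (4), (6) and the bound $v(h)\ge v(1)\min(h,1)$ give

$$\operatorname{TV}(Q_{\mathcal C},Q_{\widehat{\mathcal C}})\le c\sum_i\big(\|m_i-\widehat m_i\|_\infty+\operatorname{Lip}(m_i-\widehat m_i)\big).$$

Rank preservation has no such remedy, since it is already costly with analytic kernels and one unknown parameter.

**Remark 12 (On disentanglement).** Suppose one requires that two parent values with the same kernel give the same outcome. Applied to the constant kernel $\mathcal N(0,1)$, this forces a normalization to be rank preservation, which has exponential cost by Theorem 9. The rule of Proposition 4 meets the same requirement and satisfies a linear bound. The exponential cost therefore comes from combining the requirement with a copula that is fixed independently of the kernels.

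## 5 Related work

### 5.1 Errors in counterfactual estimation

Balakrishnan et al. (2023) estimate counterfactual dose-response curves under rank preservation. Chao et al. (2023) bound the counterfactual error at a node under conditions on the structural equation and the learned encoder. The closest work on the negative side is Aalaila et al. (2025). They show by simulation that small parameter errors spoil counterfactual trajectories in chaotic systems, and they ask whether fundamental limits exist. The example of Section 1.2 makes that effect rigorous. We are not aware of earlier stability exponents or minimax rates that depend on the normalization.

### 5.2 Deep Gaussian processes

When all regression functions vanish, our two-world chain is a deep Gaussian process (Damianou and Lawrence, 2013) evaluated at two inputs. De Lara already notes this resemblance. Dunlop et al. (2018) proved that such processes collapse for large bandwidths, and Kozdoba and Mannor (2026) identified the sharp bandwidth threshold for the Gaussian kernel.

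The constant $\lambda_c$ is not new: it appears in this literature, for instance in Chernobrovkina and Grünewälder (2025). The equation defining $s(\lambda)$ is the classical tail equation for multiplicative recursions (Kesten, 1973; Goldie, 1991). Our contribution is to show that these quantities determine the sensitivity to kernel errors and the minimax risk.

### 5.3 Couplings and lower-bound techniques

Proposition 4 uses correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007; Angel and Spinka, 2019). Its discrete relative in causality is the Gumbel-max model of Oberst and Sontag (2019). Theorem 8 uses priors with matching moments, in the manner of Lepski et al. (1999). The step specific to our problem is to order the characteristic functions of the two priors. Together with a positive definiteness property of the query, this prevents any cancellation in its mean.

## 6 Conclusion

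Choosing a normalization requires no data, but it changes how much data the counterfactual layer needs. For radial Gaussian normalizations and dispersed kernels, the effect is governed by the product of the roughness and the noise scale. On deep Lipschitz Gaussian chains, it ranges from almost no loss, through the rates (3), to exponential sample sizes. We have not determined the minimax rates for smoother regression functions, the rate for $J$ when $\lambda=\infty$, or the stability exponent for more than two worlds.

## Appendix A. Proofs

The letter $c$ denotes a positive constant that may change between occurrences. It never depends on $n$, $d$ or the small radius $r$ used below.

Let $Q$ and $\widehat Q$ be generated by successive kernels $S_i$ and $\widehat S_i$. Replacing one kernel at a time gives

$$\operatorname{TV}(Q,\widehat Q)\le\sum_i\mathbb E_Q\operatorname{TV}(S_i,\widehat S_i),\tag{4}$$

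where the kernels are evaluated at the earlier variables. We write $D_i:=V_i^1-V_i^0$.

### A.1 Proofs of Section 3

**Proof of Proposition 3.** Let $U_x:=\Phi(E^{(2)}_x)$ for $x\in[0,1]$, and let $\eta:=\varepsilon^3/72$. The space $L^1(\mathbb P)$ is separable, so countably many balls of radius $\eta/2$ cover it. By joint measurability, the set of $x$ for which $U_x$ lies in a given ball is Borel. One of these sets has positive Lebesgue measure. Split it into disjoint sets $B_0,B_1$ of positive measure.

Define $\mathcal C$ as follows:

- $K_1(\bullet|t)=\operatorname{Unif}(B_t)$;
- $K_2(\bullet|x)=\operatorname{Unif}([0,1])$;
- $K_3(\bullet|y)$ is $\operatorname{Unif}([1,2])$ if $\lfloor y/\varepsilon\rfloor$ is even, and $\operatorname{Unif}([-2,-1])$ otherwise.

Let $\widehat{\mathcal C}$ be the same, except that $\widehat K_2(\bullet|x)=\operatorname{Unif}([\varepsilon,1+\varepsilon])$ for $x\in B_1$.

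The pair $(V_1^0,V_1^1)$ is independent of $E^{(2)}$. Hence the variables $U^t:=U_{V_1^t}$ are uniform and satisfy $\mathbb E|U^0-U^1|\le\eta$. If $\lfloor U^0/\varepsilon\rfloor\ne\lfloor U^1/\varepsilon\rfloor$, then either $|U^0-U^1|>\varepsilon^2/12$ or $U^0$ is within $\varepsilon^2/12$ of $\varepsilon\mathbb Z$. This has probability at most $\varepsilon/6+\varepsilon/3$. Outside this event, $Y^0=Y^1$ under $\mathcal C$ and $Y^0\ne Y^1$ under $\widehat{\mathcal C}$. ∎

**Proof of Proposition 4.** At each node $i\ge1$, take an independent Poisson process of points $(y,u,a)\in\mathbb R\times\mathbb R_+\times\mathbb R_+$ with Lebesgue intensity. Given a density $f$, select the point with smallest $a$ among those with $u\le f(y)$, and return its $y$. The output has density $f$. Applied to a jointly measurable density of $K_i$, this defines a structural equation.

Two densities $f,g$ at total variation distance $\delta$ select the same point with probability

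$$\frac{\int\min(f,g)}{\int\max(f,g)}=\frac{1-\delta}{1+\delta}\ge1-2\delta.$$

Run $\mathcal C$ and $\widehat{\mathcal C}$ on the same Poisson processes. In world $t$, they first disagree at node $i$ with probability at most $2\,\mathbb E\,\varepsilon_i(V^t_{\operatorname{pa}(i)})$. Sum over $i$ and $t$. ∎

Theorem 6 rests on two lemmas. For laws $F,F'$ on $\mathbb R$, let $C_\rho(F,F')$ be their coupling through the Gaussian copula of correlation $\rho$.

**Lemma 13 (Perturbing the marginals of a Gaussian copula).** *For $0\le\rho<1$ and $0<s<1$,*

$$\operatorname{TV}\big(C_\rho(F,F'),C_\rho(\widehat F,\widehat F')\big)\le\frac{13}{1-s}\cdot\frac{\operatorname{TV}(F,\widehat F)^s+\operatorname{TV}(F',\widehat F')^s}{(1-\rho^2)^{s/2}}.$$

**Proof.** By the triangle inequality and symmetry, we may assume $F'=\widehat F'$. We identify laws with their distribution functions. Put $\varepsilon:=\operatorname{TV}(F,\widehat F)$ and $w:=\sqrt{1-\rho^2}$.

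Couple $X\sim F$ and $\widehat X\sim\widehat F$ so that $\mathbb P(X\ne\widehat X)=\varepsilon$. With an independent $\xi\sim\operatorname{Unif}([0,1])$, set

$$U:=(1-\xi)F(X-)+\xi F(X),$$

and define $\widehat U$ likewise with the same $\xi$. Then $U$ is uniform and $X$ is almost surely the $U$-quantile of $F$ (Rüschendorf, 2009). The same holds for $\widehat U$ and $\widehat X$. On $\{X=\widehat X\}$ we have $|U-\widehat U|\le\varepsilon$.

Given these variables, couple $E'\sim\mathcal N(\rho\Phi^{-1}(U),w^2)$ and $\widehat E'\sim\mathcal N(\rho\Phi^{-1}(\widehat U),w^2)$ maximally. Transporting $E'$ and $\widehat E'$ monotonically to $F'$ yields a coupling of the two laws in the statement.

Let $T:=\min(U,1-U)$. By concavity, $\varphi(\Phi^{-1}(u))\ge\sqrt{2/\pi}\min(u,1-u)$, so $(\Phi^{-1})'(u)\le2/\min(u,1-u)$. On $\{X=\widehat X,\ T>2\varepsilon\}$ it follows that $|\Phi^{-1}(U)-\Phi^{-1}(\widehat U)|\le4\varepsilon/T$. The coupling therefore fails with probability at most

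$$5\varepsilon+\mathbb E\min\Big(1,\frac{4\varepsilon}{wT}\Big)\le5\varepsilon+\Big(\frac{4\varepsilon}{w}\Big)^s\frac{2^s}{1-s}\le\frac{13}{1-s}\Big(\frac\varepsilon w\Big)^s.\qquad∎$$

**Lemma 14 (Separation of the two worlds).** *Let $\mathcal C$ be $\tau$-dispersed and $0<s<s(\tau\lambda)$. Let $i\ge1$ be a descendant of node $0$, and put $H_i:=\|V^1_{\operatorname{pa}(i)}-V^0_{\operatorname{pa}(i)}\|$. Then, almost surely, for $t\in\{0,1\}$,*

$$\mathbb E\big[|D_i|^{-s}\,\big|\,V^t\big]\le c,\qquad\mathbb E\big[w(H_i)^{-s}\,\big|\,V^t\big]\le c,$$

*where $c=c(\kappa,\tau,s)$. If $\lambda>0$ and $s\in(0,1)$ is arbitrary, the same holds with $c^d$ in place of $c$.*

**Proof.** By symmetry, take $t=0$. Realize $Q_{\mathcal C}$ with independent standard normal variables $E_i,Z_i$ as

$$V_i^0=\psi_i\big(E_i\,\big|\,V^0_{\operatorname{pa}(i)}\big),\qquad V_i^1=\psi_i\big(\kappa(H_i)E_i+w(H_i)Z_i\,\big|\,V^1_{\operatorname{pa}(i)}\big).$$

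World $0$ is measurable with respect to $\mathcal F:=\sigma(E_1,\dots,E_d)$.

Condition on $\mathcal F$ and $Z_1,\dots,Z_{i-1}$. Let $e_*$ be the supremum of the points $e$ with $\psi_i(e|V^1_{\operatorname{pa}(i)})\le V_i^0$. Dispersion implies that $e_*$ is finite and that

$$|D_i|\ge\tau\,|\kappa(H_i)E_i+w(H_i)Z_i-e_*|.$$

Since $\mathbb E|Z-z|^{-s}\le\mathbb E|Z|^{-s}$ for every $z$, the conditional expectation of $|D_i|^{-s}$ is at most $\mathbb E|\tau Z|^{-s}\,w(H_i)^{-s}$.

For any finite $\lambda'\in(0,\lambda)$, (2) and the monotonicity of $w$ give

$$v(h)^{-s}\le w(h)^{-s}\le(\lambda'h)^{-s}+c\qquad(h>0).\tag{5}$$

Node $i$ has a parent $j$ that is either node $0$ or a descendant of it, and $H_i\ge|D_j|$. Let $a_i:=\operatorname{ess\,sup}\mathbb E[|D_i|^{-s}|\mathcal F]$ and $\varrho:=\mathbb E|\tau\lambda'Z|^{-s}$. We obtain $a_0=1$ and $a_i\le\varrho\,a_j+c$.

If $s<s(\tau\lambda)$, choose $\lambda'$ with $\varrho<1$. Then $a_i\le\max(1,c/(1-\varrho))$ for all $i$. In general, $a_i\le(1+\varrho+c)^d$. The bound on $w(H_i)^{-s}$ follows from (5). ∎

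**Proof of Theorem 6.** Given parent values $(x,x')$, the two-world kernel at node $i$ is

$$C_{\kappa(\|x-x'\|)}\big(K_i(\bullet|x),K_i(\bullet|x')\big).$$

Apply (4) to these kernels.

If $i$ is not a descendant of node $0$, then $x=x'$, and its term is $\mathbb E\,\varepsilon_i\le\mathbb E\,\varepsilon_i^s$. Otherwise, Lemma 13 bounds its term by

$$c\sum_{t=0}^1\mathbb E\big[\varepsilon_i(V^t_{\operatorname{pa}(i)})^s\,w(H_i)^{-s}\big].$$

Condition on $V^t$, apply Lemma 14, and use $P^0+P^1=2P$. The second inequality of the theorem is Jensen's. ∎

### A.2 Proofs of Section 4

For a chain in $\mathfrak L(d,A)$, put $R_i:=|D_i|$ and $M_i:=(V_i^0+V_i^1)/2$. With independent standard normal variables $Z_i,Z_i'$, we can write

$$\begin{aligned}D_i&=m_i(V^1_{i-1})-m_i(V^0_{i-1})+v(R_{i-1})Z_i,\\ M_i&=\tfrac12\big(m_i(V^1_{i-1})+m_i(V^0_{i-1})\big)+\sqrt{\tfrac12(1+\kappa(R_{i-1}))}\;Z_i'.\end{aligned}\tag{6}$$

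We repeatedly use the following consequence.

**(G)** Let $i\ge1$. Given all of $Z_1,\dots,Z_d$ and $Z_1',\dots,Z_{i-1}'$, the gap $D_i$ is determined, and $M_i$ is Gaussian with mean in $[-A,A]$ and variance in $[1/2,1]$.

The *null chain* is the one with all $m_i=0$. For it, $R_i=v(R_{i-1})|Z_i|\le|\lambda Z_i|\,R_{i-1}$.

**Proof of Theorem 7.** Partition $\mathbb R$ into intervals of length $b:=n^{-1/3}$; for $i=1$, use the two treatment values as bins. Let $\widehat m_i(x)$ be the average of the observed $V_i$ for which $V_{i-1}$ lies in the bin of $x$, or $0$ if there are none.

Let $x$ lie in a bin $I$ of probability $p_I$ that contains $N_I$ observations. Conditionally on the observed values of $V_{i-1}$, the expected error at $x$ is at most $Ab+(A+2)(N_I+1)^{-1/2}$. Since $\mathbb E(N_I+1)^{-1}\le(np_I)^{-1}$,

$$\mathbb E\,\bar\varepsilon_i\le Ab+(A+2)\,n^{-1/2}\sum_I\sqrt{p_I}.$$

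For $i\ge2$, the density of $V_{i-1}$ is at most $\varphi((|x|-A)_+)$, so $\sum_I\sqrt{p_I}\le c\,b^{-1/2}$. The same bound is immediate for $i=1$. This proves item 1. Items 2 and 3 follow from Theorem 6 and Jensen's inequality. ∎

The next two lemmas concern the null chain with $\lambda_c<\lambda<\infty$. We write $s_*:=s(\lambda)$ and $L:=\log(1/r)$. We denote by $W_l$ a sum of $l$ independent copies of $\log|\lambda Z|$, whose mean is $\chi:=\mathbb E\log|\lambda Z|>0$.

**Lemma 15 (Close encounters).** *There is $C_1=C_1(\lambda)$ with the following property. For each $\eta\in(0,1)$, all sufficiently small $r$ and all $j\ge C_1L$, the null chain satisfies*

$$\mathbb P(r^{1+\eta}\le R_j\le r)\ge r^{s_*+\eta}.$$

**Proof.** Reweight the law of $Z$ by $|\lambda Z|^{-s_*}$, which has mean one. Under the new law, $\log|\lambda Z|$ has a finite mean $-\beta$. Here $\beta$ is the derivative of $s\mapsto\log\mathbb E|\lambda Z|^{-s}$ at $s_*$, so $\beta>0$ by strict convexity.

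Let $l:=\lceil(1+\eta/4)L/\beta\rceil$. Under the new law, $W_l\in[-(1+\eta/2)L,-L]$ with probability tending to one as $r\to0$. The original law has density $e^{s_*W_l}$ with respect to the new one. Hence, for small $r$,

$$\mathbb P(W_l\le-L)\ge\tfrac12\,r^{s_*(1+\eta/2)}.$$

Take $C_1:=2/\beta$, so that $j>l$ for small $r$. By (2),

$$R_j\le\sqrt2\,|Z_{j-l}|\prod_{k=j-l+1}^j|\lambda Z_k|.$$

Since $\mathbb P(\sqrt2|Z|\le1)>1/2$, we get $\mathbb P(R_j\le r)\ge\frac14r^{s_*(1+\eta/2)}$.

Lemma 14 and Markov's inequality give $\mathbb P(R_j<r^{1+\eta})\le c\,r^{(1+\eta)s}$ for each $s\in(0,s_*)$. Choose $s$ with $(1+\eta)s>s_*(1+\eta/2)$ and subtract. The claim follows for small $r$, because $s_*\eta/2<\eta$. ∎

For $l\ge1$, let $g_l(h)$ be the probability that two worlds started with gap $h$ have opposite signs after $l$ null layers. By the formula for Gaussian orthant probabilities,

$$g_l(h)=\frac1\pi\,\mathbb E\big[\arccos\kappa(R_{l-1})\,\big|\,R_0=|h|\big].$$

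This function is continuous and vanishes at $0$. Moreover, $1-2g_l(x'-x)=\mathbb E[\operatorname{sgn}F(x)\operatorname{sgn}F(x')]$, where $F$ is the composition of $l$ independent copies of the normalizing process. So $1-2g_l$ is positive definite. By Bochner's theorem, there is a probability measure $\nu_l$ on $[0,\infty)$ such that

$$g_l(h)=\frac12\int(1-\cos\omega h)\,\nu_l(\mathrm d\omega).\tag{7}$$

**Lemma 16 (Frequencies seen by the outcome).** *Let $\eta\in(0,1)$ and $l:=1+\lfloor(1-\eta/4)L/\chi\rfloor$. There is $c>0$ such that $\nu_l([r^{-1+\eta},r^{-1}])\ge c$ for all sufficiently small $r$.*

**Proof.** If $R_0\le2r$, then $R_{l-1}\le2r\,e^{W_{l-1}}$. This bound tends to $0$ in probability as $r\to0$, because $W_{l-1}/L\to1-\eta/4$. Hence $\sup_{|h|\le2r}g_l(h)\to0$. For $\omega\ge1/r$, the average of $1-\cos\omega h$ over $h\in[0,2r]$ is at least $1/2$. By (7), $\nu_l((r^{-1},\infty))\to0$.

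Now start from $R_0=h_1:=r^{1-\eta/2}$. Choose $\lambda'<\lambda$ close to $\lambda$, and then $s>0$ small, so that

$$\varrho:=\mathbb E|\lambda'Z|^{-s}\le e^{-s\chi(1-\eta/4)}.$$

By (5), $\mathbb ER_i^{-s}\le\varrho\,\mathbb ER_{i-1}^{-s}+c$. Therefore

$$\mathbb ER_{l-1}^{-s}\le\varrho^{\,l-1}h_1^{-s}+c\le c\,r^{s(1-\eta/4)^2-s(1-\eta/2)}+c\le c.$$

So $R_{l-1}$ exceeds a fixed positive number with probability at least $1/2$, and $g_l(h_1)$ is bounded away from zero.

In (7) at $h_1$, the frequencies below $r^{-1+\eta}$ contribute at most $r^\eta/4$. Those above $r^{-1}$ contribute $o(1)$. The remaining interval must therefore carry mass bounded away from zero. ∎

**Proof of Theorem 8.** We may assume $s<s_*+1/4$. Put $\bar s:=(s+s_*)/2$. Choose, in this order:

- $\zeta\in(0,1/3)$ with $(1+3\zeta)\bar s\le s$;
- $q:=\lceil1/\zeta\rceil$;
- $\eta\in(0,1)$ with $s_*+(4q+1)\eta\le\bar s$.

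Set $N:=\lceil n^{1/3+\zeta}\rceil$, $b:=1/N$ and $r:=b/8$. Take $l$ from Lemma 16, and let $j:=d-l-1$. For large $n$ we have $L\le\log n$. Hence $d\ge C\log n$, with $C$ depending only on $\lambda$, ensures $j\ge C_1L$.

*Step 1: the models and the priors.* Let $z(u):=\max(0,\min(u,1-u))$ and $a:=\min(A,1)/q$. For $\theta\in\{-q,\dots,q\}^N$, let every regression function vanish except

$$m_{j+1}(x)=m_\theta(x):=ab\sum_{k=0}^{N-1}\theta_k\,z(x/b-k).$$

This model belongs to $\mathfrak L(d,A)$. We write $J(\theta)$ for its query value.

Define

$$p_0:=\tfrac34\delta_0+\tfrac14\operatorname{Unif}(\{-q,\dots,q\}),\qquad p_1:=p_0-\frac{4^{-q}}{8q+4}\sum_{k=-q}^q(-1)^k\binom{2q}{q+k}\delta_k.$$

Both are symmetric probability measures. Their characteristic functions satisfy

$$\widehat p_0(\omega)-\widehat p_1(\omega)=\frac{\sin^{2q}(\omega/2)}{8q+4},\qquad\widehat p_0\ge\widehat p_1\ge0,\tag{8}$$

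because $\widehat p_0\ge1/2$. Under prior $\iota\in\{0,1\}$, the coordinates $\theta_k$ are independent with law $p_\iota$.

*Step 2: the means of $J$ are separated.* We have $J(\theta)=\mathbb E\,g_l(D_{j+1})$. By (6) and (7),

$$J(\theta)=\frac12-\frac12\int\mathbb E\Big[\cos\big(\omega(m_\theta(V_j^1)-m_\theta(V_j^0))\big)\,e^{-\omega^2v(R_j)^2/2}\Big]\nu_l(\mathrm d\omega).$$

The pair $(V_j^0,V_j^1)$ comes from the null chain, whatever $\theta$ is. For fixed values of this pair, the increment of $m_\theta$ has the form $\sum_k\theta_k\alpha_k$. The prior mean of the cosine is then $\prod_k\widehat p_\iota(\omega\alpha_k)$. By (8), it is at least as large under prior $0$ as under prior $1$, for every pair and every $\omega$. We may thus bound $\Delta:=\mathbb E_1J-\mathbb E_0J$ from below by keeping any event and any set of frequencies.

Cut $[0,1]$ into $2N$ intervals of length $b/2$; the function $m_\theta$ is affine on each. Let $B$ be the event that $r^{1+\eta}\le R_j\le r$ and that $M_j$ lies within $b/8$ of the center of one of these intervals. The allowed set for $M_j$ has Lebesgue measure $1/2$. By (6), the conditional law of $M_j$ in (G) is centered, so its density on $[0,1]$ is at least $1/5$. Lemma 15 gives $\mathbb P(B)\ge r^{s_*+\eta}/10$.

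On $B$, both worlds lie in the same interval. Exactly one $\alpha_k$ is then nonzero, with $|\alpha_k|=aR_j$. For $\omega\in[r^{-1+\eta},r^{-1}]$, we also have $r^{2\eta}\le\omega R_j\le1$. Hence $\sin(\omega aR_j/2)\ge a\,r^{2\eta}/4$ and $e^{-\omega^2v(R_j)^2/2}\ge e^{-\lambda^2/2}$. By (8) and Lemma 16,

$$\Delta\ge c\,r^{s_*+\eta+4q\eta}\ge c\,b^{\bar s}\ge c\,n^{-s/3}.$$

*Step 3: $J$ concentrates under each prior.* Changing one $\theta_k$ changes one kernel by at most $b$ in total variation, and only on an interval of probability at most $b$. Fix a positive $s'\in(s_*-1/4,s_*)$. By the first bound of Theorem 6, $J$ changes by at most $c\,b^{1+s'}$. The Efron–Stein inequality gives

$$\operatorname{Var}_\iota J\le c\,Nb^{2+2s'}=c\,b^{1+2s'}.$$

This is $o(\Delta^2)$, since $1+2s'>2\bar s$.

*Step 4: the priors are indistinguishable.* Only the conditional law of $V_{j+1}$ given $V_j$ depends on $\theta$. Condition on the $n$ observed values of $V_j$, and let $n_k$ of them fall in $[kb,(k+1)b)$. Under either prior, the responses in different cells are independent. In cell $k$, a sufficient statistic has law $\mathcal N(\theta_k\sigma_k,1)$, with $\sigma_k^2\le b^2n_k$.

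The difference between the two mixture densities of this statistic is a finite difference of $\varphi$, of order $2q$ and step $\sigma_k$, times a factor smaller than one. Its $L^1$ norm is at most $\sigma_k^{2q}\|\varphi^{(2q)}\|_1$. The count $n_k$ is binomial with mean at most $nb$, and $nb\ge1$ for large $n$. So $\mathbb En_k^q\le c(nb)^q$. Summing over the cells, the two marginal laws of the data are at total variation distance at most

$$c\,N(nb^3)^q\le c\,n^{2/3-3\zeta q}\longrightarrow0.$$

*Step 5: conclusion.* Given an estimator $\widehat J$, test between the priors by comparing it with $(\mathbb E_0J+\mathbb E_1J)/2$. By Step 4, under one of the priors, $|\widehat J-\mathbb E_\iota J|\ge\Delta/2$ with probability at least $1/2-o(1)$. By Step 3 and Chebyshev's inequality, $|J(\theta)-\mathbb E_\iota J|\le\Delta/4$ with probability $1-o(1)$. The risk is therefore at least $(1/2-o(1))\Delta/4$. ∎

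Theorem 9 needs one more lemma, valid for every radial Gaussian normalization.

**Lemma 17 (Amplification).** *There are absolute constants $c_0$ and $A_0\ge4$ with the following property. Let $A\ge A_0$, $\omega\ge1$ and $i\ge1$. If a chain in $\mathfrak L(d,A)$ has $m_{i+1}(x)=(A/\omega)\sin(\omega x)$, then*

$$\mathbb E|\sin(\omega D_{i+1}/2)|^{-1/4}\le c_0+\tfrac12\,\mathbb E|\sin(\omega D_i/2)|^{-1/4}.$$

**Proof.** By (6),

$$\omega D_{i+1}/2=a\cos(\omega M_i)+\xi,\qquad a:=A\sin(\omega D_i/2),\quad\xi:=\omega\,v(R_i)Z_{i+1}/2.$$

Condition as in (G), which fixes $a$ and $\xi$. A unimodal density $f$ satisfies

$$\sum_{k\in\mathbb Z}f(x+2\pi k)\le\max f+\frac1{2\pi}.\tag{9}$$

So $\omega M_i$ modulo $2\pi$ has density at most $1$. Consequently $\cos(\omega M_i)$ has density at most $2(1-u^2)^{-1/2}$, which lies in $L^{3/2}(-1,1)$. Also, uniformly in $\xi$,

$$\int_{-1}^1|\sin(au+\xi)|^{-3/4}\,\mathrm du\le c\,(1+|a|^{-3/4}).$$

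By Hölder's inequality, the conditional expectation of $|\sin(\omega D_{i+1}/2)|^{-1/4}$ is at most $c_0(1+|a|^{-1/4})$, with $c_0$ absolute. Take $A_0:=\max(4,(2c_0)^4)$. ∎

**Proof of Theorem 9.** We use Le Cam's two-point bound (Tsybakov, 2009). If two models have query values $J_a,J_b$ and their $n$-sample laws are at total variation distance $\delta$, then the minimax risk is at least $|J_a-J_b|(1-\delta)/2$.

*Item 1.* Let $\Lambda:=d$ if $\lambda<\lambda_c$, and $\Lambda:=\sqrt d$ if $\lambda=\lambda_c$. For a constant $\alpha\in(0,1/2]$ chosen below, set

$$\ell:=\lfloor\alpha\Lambda\rfloor,\qquad\omega:=16^\ell,\qquad j:=d-\ell\ge d/2.$$

Both models have $m_1(t)=\pi t/\omega$, and $m_i(x)=A\sin x$ for $i>j$. For $2\le i\le j$, model $a$ has $m_i=0$, whereas model $b$ has $m_i(x)=(A/\omega)\sin(\omega x)$. Both belong to $\mathfrak L(d,A)$.

Their observational laws have Kullback–Leibler divergence at most $dA^2/(2\omega^2)$. By Pinsker's inequality, $\delta\to0$ as $d\to\infty$, uniformly over $n\le e^{\alpha\Lambda}$. It remains to separate $J_a$ from $J_b$.

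*In model $b$ the worlds end apart.* We have $|\sin(\omega D_1/2)|=|\cos(\omega v(1)Z_1/2)|$. Its moment of order $-1/4$ is at most a constant $c_1=c_1(\kappa)$. This is trivial if $\lambda=0$, and follows from (9) otherwise. Lemma 17 then gives

$$\mathbb E|\sin(\omega D_j/2)|^{-1/4}\le c_1+2c_0.$$

Since $\omega$ is an integer, $|\sin(\omega u)|\le\omega|\sin u|$. Hence $\mathbb E|\sin(D_j/2)|^{-1/4}\le2^\ell(c_1+2c_0)$. Applying Lemma 17 another $\ell$ times with frequency $1$ yields

$$\mathbb E|\sin(D_d/2)|^{-1/4}\le c_1+4c_0.$$

So $R_d\ge c_2$ with probability at least $1/2$, for some $c_2=c_2(\kappa)>0$. The two outcomes differ when $|M_d|<R_d/2$. By (G), $J_b\ge c_3$ for some $c_3=c_3(\kappa,A)>0$ that does not depend on $\alpha$ or $d$.

*In model $a$ the worlds end together.* We claim that some $\beta>0$, independent of $\alpha$, satisfies

$$\mathbb P(R_j>e^{-\beta\Lambda})\le c_3/4\quad\text{for all large }d.\tag{10}$$

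If $\lambda=0$, then $R_j=0$. Otherwise, (2) gives, for each $2\le i\le j$,

$$R_j\le\sqrt2\,|Z_i|\prod_{k=i+1}^j|\lambda Z_k|.$$

If $\lambda<\lambda_c$, then $\mathbb E\log|\lambda Z|<0$, and (10) follows from the law of large numbers with $i=2$.

If $\lambda=\lambda_c$, the logarithms of these products form, as $i$ decreases, a centered random walk with finite positive variance and $j-2\ge d/2-2$ steps. By Donsker's theorem, for $\beta$ small enough and $d$ large, its minimum is below $-2\beta\sqrt d$ with probability at least $1-c_3/8$. Also $\max_i\sqrt2|Z_i|\le d$ with probability tending to one. This proves (10).

For $i>j$, we have $R_i\le(A+\lambda|Z_i|)R_{i-1}$. These factors are independent of each other and of $R_j$, with mean at most $A+2$. Choose $\alpha$ with $\alpha\log(A+2)\le\beta/2$. By (G) and (10),

$$J_a\le\mathbb E\min(1,R_d)\le c_3/4+e^{-\beta\Lambda}(A+2)^\ell\le c_3/2$$

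for large $d$. Le Cam's bound completes item 1.

*Item 2.* If $\theta=0$, the two worlds coincide and $J=0$. If $\theta=16^{-(d-1)}$, then $D_1=\theta$ and $|\sin(D_1/2)|^{-1/4}\le\sqrt2\cdot2^{d-1}$. Applying Lemma 17 $d-1$ times gives

$$\mathbb E|\sin(D_d/2)|^{-1/4}\le\sqrt2+2c_0.$$

As above, $J\ge c(A)>0$. The divergence between the two $n$-sample laws is $n\theta^2/4\le1/4$, so $\delta<1/2$. Le Cam's bound applies. ∎

**Proof of Corollary 10.** Since $\bar\varepsilon_i\le1$ and $s(\lambda)<1$, we may assume $s<1$. If such a polynomial existed, item 1 of Theorem 7 would give $\mathfrak R(n,d)\le c\,d\,p(d)\,n^{-s/3}$ for $A=A_0$. Take $d=\lceil\log^3n\rceil$. If $\lambda>\lambda_c$, this contradicts Theorem 8 applied with an exponent in $(s(\lambda),s)$. If $\lambda\le\lambda_c$, it contradicts Theorem 9. ∎

## References

Y. Aalaila, G. Großmann, S. Mukherjee, J. Wahl, and S. Vollmer. When counterfactual reasoning fails: chaos and real-world complexity. arXiv:2503.23820, 2025.

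O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

S. Balakrishnan, E. Kennedy, and L. Wasserman. Conservative inference for counterfactuals. arXiv:2310.12757, 2023.

P. Chao, P. Blöbaum, S. Patel, and S. P. Kasiviswanathan. Modeling causal mechanisms with diffusion models for interventional and counterfactual queries. arXiv:2302.00860, 2023.

D. Chernobrovkina and S. Grünewälder. Support collapse of deep Gaussian processes with polynomial kernels for a wide regime of hyperparameters. arXiv:2503.12266, 2025.

A. Damianou and N. Lawrence. Deep Gaussian processes. In *AISTATS*, 2013.

L. De Lara. Canonical representations of Markovian structural causal models: a framework for counterfactual reasoning. arXiv:2507.16370, 2025.

M. Dunlop, M. Girolami, A. Stuart, and A. Teckentrup. How deep are deep Gaussian processes? *Journal of Machine Learning Research*, 19, 2018.

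C. Goldie. Implicit renewal theory and tails of solutions of random equations. *Annals of Applied Probability*, 1, 1991.

T. Holenstein. Parallel repetition: simplifications and the no-signaling case. In *STOC*, 2007.

H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131, 1973.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49, 2002.

M. Kozdoba and S. Mannor. How deep are deep GPs, really? A sharp threshold and a non-Gaussian limit for compositional GPs. arXiv:2606.08218, 2026.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

M. Oberst and D. Sontag. Counterfactual off-policy evaluation with Gumbel-max structural causal models. In *ICML*, 2019.

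L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference*, 139, 2009.

I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39, 1938.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
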